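# Near-Optimal Local Minimizers for Group-Specific Recommender Systems with Random Effects and Arbitrary Exposure Patterns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Latent factor recommender systems are fitted by local search, whereas their statistical theory under irregular missingness largely concerns global minimizers. In this article, we close this gap for a modified form of the group-specific estimator of Bi, Qu, Wang, and Shen (2017). We add a smooth barrier on the lengths of the latent vectors and fit logarithmically many factors. We assume bounded low-rank ratings with independent, bounded, and nondegenerate individual effects. Exposure weights for user–item pairs are arbitrary, provided that they are set independently of the individual effects. Within a constant factor of these weights, observation probabilities may depend on all latent vectors and all earlier ratings. For fixed rank and unbiased observed ratings, we prove that every second-order stationary point has exposure-weighted mean squared error $O\{(n+m)\log^2(n+m)/\mathrm E|\Omega|\}$ with high probability, where there are $n$ users, $m$ items, and $|\Omega|$ ratings. This rate is optimal up to the logarithmic factor. No positivity condition, spectral gap, or propensity model is needed. Damped alternating minimization with backfitting converges to such a point from almost every initial value. The conclusion is false without the barrier.

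**KEYWORDS:** Cold-start problem; Matrix completion; Nonconvex optimization; Nonignorable missingness; Overparameterization

## 1. Introduction

A recommender system predicts unobserved ratings from a small and irregular sample. Some users are far more active than others, items appear at different times, and whole groups of users never encounter whole groups of items. In addition, whether an item is rated depends on the user's taste and on the ratings that the item has already received.

Bi et al. (2017) addressed these features by adding group effects to the latent factors. They argued that missingness driven by group effects need not be modeled. They also identified a gap in their analysis: the error rate concerns a global minimizer, while the algorithm is only known to reach a stationary point. Together these raise a basic question. Can local search be trusted when the observation pattern is arbitrary?

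Under uniform sampling the answer is known. Ge, Lee, and Ma (2016), Ge, Jin, and Zheng (2017), and Chen and Li (2019) showed that all local minimizers of suitably penalized losses are accurate. Unequal sampling, however, creates bad local minimizers (Srebro and Jaakkola 2003; Cheng and Ge 2018; Yalçın et al. 2022). Cheng and Ge (2018) removed them by reweighting, provided that the sample contains a uniform subsample. Fitting extra factors also helps under restricted isometry conditions (e.g., McRae and Zhang 2026), but such conditions fail when blocks are unobserved. McRae and Boumal (2024) proved landscape results on general graphs for orthogonal synchronization. There the unknowns are orthogonal matrices, each edge reveals a whole matrix, and the error bound depends on the spectral gap.

The statistical literature has related restrictions. Max-norm methods allow arbitrary sampling, with a guaranteed squared error of order $\{(n+m)/|\Omega|\}^{1/2}$ at fixed rank (Srebro and Shraibman 2005; Cai and Zhou 2016). The faster order $(n+m)/|\Omega|$, up to logarithms, is known for nuclear-norm methods under positivity or product-form sampling (Negahban and Wainwright 2012; Klopp 2014). For informative missingness, Chen et al. (2026) proved local convergence of a nonconvex method, using a model for the observation probabilities, a lower bound on them, and a good initial value.

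In this article, we show that two changes to the group-specific method make every local minimizer nearly optimal for prediction. The first is a polynomial barrier on the lengths of the latent vectors. The second is to fit on the order of $\log d$ factors, where $d$ is the largest number of ratings of any user or item. We assume bounded ratings and independent, bounded, nondegenerate individual effects. The exposure pattern may depend on the group effects in any way, and individual effects and past ratings may alter it by a bounded factor. The pattern may be disconnected or have very unequal degrees. Error is measured under the exposure weights. To our knowledge, no earlier landscape theorem for matrix completion gives the fast rate in this generality.

The proof has two parts. First, we show that any bounded user vectors which fit the existing items would also fit freshly drawn items with the same audiences. This holds on every weighted graph, and it supplies local linear maps between true and fitted vectors. Second, we use these maps to construct a direction of negative curvature at every inaccurate stationary point. The direction adapts the one of McRae and Boumal (2024).

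This article is organized as follows. Section 2 gives the model. Section 3 presents the estimator and the algorithm. Section 4 states the main theorem, its consequence for cold start, and a counterexample without the barrier. Section 5 concludes, and the Appendix contains the proofs.

## 2. Background and Model Framework

### 2.1. Background

Let $r_{ui}$ be the rating of user $u\le n$ for item $i\le m$, and let $\Omega$ be the set of observed pairs. Users are divided into clusters $V_1,\dots,V_N$ and items into $M$ clusters, with labels $v_u$ and $j_i$. The group-specific fit is

$$\theta_{ui}=a_u'b_i,\qquad a_u=p_u+s_{v_u},\qquad b_i=q_i+t_{j_i},$$

where all vectors lie in $\mathbb R^K$. Collect them in matrices $P,Q,S,T$, and let $\gamma$ be the vector of all their entries. Bi et al. (2017) minimize

$$\mathcal L_0(\gamma)=\sum_{\Omega}(r_{ui}-a_u'b_i)^2+\lambda\|\gamma\|^2. \tag{1}$$

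Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $(A;B)$ denotes vertical stacking, and $C$ is an absolute constant that may change between occurrences. We write $\nu=n+m$ and $\ell=\log\nu$.

### 2.2. Model Framework

The true mean preference is

$$\theta^*_{ui}=x_u'y_i,\qquad x_u,y_i\in\mathbb R^{K_0}.$$

In the mixed-effects model, $x_u=p_u^*+s^*_{v_u}$ and $y_i=q_i^*+t^*_{j_i}$. We condition on the group effects and treat the individual effects as random.

Missingness is described by unknown *exposure weights* $\pi_{ui}\in[0,1]$, with total $|\pi|=\sum_{u,i}\pi_{ui}>0$. These are nonrandom under our conditioning. They may therefore be any function of the group effects, and of other variables independent of the individual effects. We measure accuracy by

$$\operatorname{Err}(\gamma)=\frac1{|\pi|}\sum_{u,i}\pi_{ui}(a_u'b_i-\theta^*_{ui})^2. \tag{2}$$

This is the mean squared error at a test pair drawn in proportion to exposure. Some weighting is unavoidable, because pairs with zero exposure need not be identifiable.

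## 3. The General Method

### 3.1. Parameter Estimation

Let $d$ be the largest number of observed ratings of any user or item. Choose $\lambda>0$ and an integer $k\ge1$ with

$$2^k\ge\max(d,4\lambda). \tag{3}$$

With $\rho(z)=(z/2)^k$, the proposed loss is

$$\mathcal L(\gamma)=\mathcal L_0(\gamma)+\sum_u\rho(\|a_u\|^2)+\sum_i\rho(\|b_i\|^2). \tag{4}$$

The barrier charges at most $1/d$ for a vector of length one and at least $d$ for a vector of length two. It is a smooth counterpart of the boundedness that Bi et al. (2017) assume in their theory. Row-length penalties also appear in Ge, Lee, and Ma (2016). What matters here is the identity $z\rho''(z)=(k-1)\rho'(z)$, which bounds the curvature of the barrier by a logarithmic multiple of its slope.

We call $\gamma$ *nearly second-order stationary* if

$$\|\nabla\mathcal L(\gamma)\|\le\lambda,\qquad \nabla^2\mathcal L(\gamma)\succeq-2\lambda I. \tag{5}$$

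Every local minimizer satisfies (5).

### 3.2. Algorithm

The loss (4) is strongly convex in each of the blocks $P,Q,S,T$. Fix $\omega\in(0,1)$. A *damped update* moves one block a fraction $\omega$ of the way to its minimizer, holding the others fixed.

**Algorithm 1.** Damped alternating minimization with backfitting.

1. *(Initialization)* Choose an initial value and an integer $J\ge1$.
2. *(Item effects)* Repeat $J$ times: apply a damped update to $Q$, then to $T$.
3. *(User effects)* Repeat $J$ times: apply a damped update to $P$, then to $S$.
4. Return to Step 2.

**Lemma 1.** For every dataset and Lebesgue-almost every initial value, Algorithm 1 converges to a point with $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\succeq0$.

The proof uses the stable-manifold method of Lee et al. (2019). Li, Zhu, and Tang (2019) applied that method to other alternating schemes.

### 3.3. Implementation

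Each block update separates over users, items, or clusters. For a user, the exact minimizer corresponds to the ridge solution

$$a_u(\mu)=\Big\{\sum_{i:(u,i)\in\Omega}b_ib_i'+(\lambda+\mu)I\Big\}^{-1}\Big\{\sum_{i:(u,i)\in\Omega}r_{ui}b_i+\lambda s_{v_u}\Big\},$$

where $\mu$ solves the monotone scalar equation $\mu=\rho'(\|a_u(\mu)\|^2)$. A cluster update is a smooth convex problem in $K$ variables. The weights $\pi_{ui}$ are never used.

## 4. Theory

We begin with the assumptions on the latent vectors and the missing mechanism.

**Assumption 1.** The vectors $x_1,\dots,x_n$ are independent, and so are $y_1,\dots,y_m$. All have length at most one. For some $\tau>0$, $\mathrm E x_ux_u'\succeq\tau I$ and $\mathrm E y_iy_i'\succeq\tau I$ for all $u,i$.

The vectors need not be identically distributed. In the mixed-effects model, the last condition holds whenever the individual effects have covariance at least $\tau I$, whatever the number of groups. Taking traces gives $K_0\le1/\tau$.

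**Assumption 2.** There is a filtration $(\mathcal F_l)$ such that $\mathcal F_0$ contains all true latent vectors. Each pair is visited exactly once, and the pair $(u,i)$ visited at step $l$ is $\mathcal F_{l-1}$-measurable. Whether it is observed, and its rating if so, are $\mathcal F_l$-measurable. Observed ratings lie in $[-1,1]$, and for some $\Gamma\ge1$,

$$\pi_{ui}/\Gamma\le \mathrm P\{(u,i)\in\Omega\mid\mathcal F_{l-1}\}\le\pi_{ui}.$$

Thus $\mathrm E|\Omega|\le|\pi|\le\Gamma\,\mathrm E|\Omega|$. Every fixed pattern is covered, with $\pi_{ui}\in\{0,1\}$ and $\Gamma=1$. Popularity feedback of the kind simulated by Bi et al. (2017) is covered as well. If an offered item is rated with probability 0.85 or 0.2 according to its current average, then $\Gamma=4.25$.

For an observed pair, define

$$h_{ui}=\mathrm E\{r_{ui}\mid\mathcal F_{l-1},(u,i)\in\Omega\}-\theta^*_{ui}.$$

This bias is zero if the model is correct and selection does not depend on the rating's own noise. We allow it to be nonzero.

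The next lemma takes the place of a restricted isometry condition. Let $Z=(Z_u)_{u\le n}$ be a family of matrices with $K_0+K$ rows and at most $K_0+1$ columns. Define

$$e_i(y;Z)=\min_{\|b\|\le2}\sum_u\pi_{ui}\|Z_u'(y;b)\|^2 .$$

When $Z_u=(x_u;-a_u)$, this is the best error that the fitted users can attain on an item with true vector $y$ and the audience of item $i$. Let $\mathrm P_i$ be the law of $y_i$.

**Lemma 2.** Suppose Assumption 1 holds and $K\ge K_0$. With probability at least $1-2\nu^{-3}$, simultaneously for all $Z$,

$$\sum_i\int e_i(y;Z)\,d\mathrm P_i(y)\le C\sum_ie_i(y_i;Z)+CK_0K\nu\ell^2\max_u\|Z_u\|^2 .$$

The same statement holds with users and items interchanged.

The remainder does not grow with the number of ratings, although $Z$ may be chosen after seeing all the $y_i$. We now state the main result.

**Theorem 1.** There are absolute constants $C_0,C$ with the following property. Suppose Assumptions 1 and 2 hold and $C_0\Gamma/\tau^2\le K\le\nu$. Then, with probability at least $1-\nu^{-1}$, the bound

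$$\operatorname{Err}(\gamma)\le\frac{C\Gamma}{|\pi|}\Big[(n+m)\Big\{K_0K\ell+\frac{K_0\ell^2}{\tau^2}+\lambda\Big\}+\sum_\Omega h_{ui}^2\Big] \tag{6}$$

holds simultaneously for all clusterings, all $(k,\lambda)$ satisfying (3) and $K\ge56k/\tau$, and all $\gamma$ satisfying (5).

In particular, fix $\tau$ and $\Gamma$, let $h_{ui}=0$ and $\lambda=O(\ell^2)$, and take $k$ and $K$ of order at most $\ell$, subject to the stated conditions. Then every local minimizer, and the limit of Algorithm 1 from almost every initial value, satisfies

$$\operatorname{Err}(\gamma)=O\Big\{\frac{(n+m)\log^2(n+m)}{\mathrm E|\Omega|}\Big\}. \tag{7}$$

**Remark 1.** For $K\asymp\ell$, the bound (7) has the form $(n+m)K\log(\cdot)/|\Omega|$ that Bi et al. (2017) state for the squared error of the global minimizer. In general, only its logarithmic factor can be improved. To see this, let $n\ge m$, $K_0=1$, $y_i=1$, and $x_u\in\{1/2,\,1/2+1/(4\sqrt d)\}$, with $d$ independent $\pm1$ ratings per user. The two values of $x_u$ cannot be tested with vanishing error. Every estimator therefore has worst-case expected error of order at least $1/d=n/|\pi|$.

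**Remark 2.** Since (6) is uniform over clusterings, the fitted clusters may be misspecified or computed from the data, for example from the numbers of ratings.

**Remark 3.** Condition (5) can be reached in polynomially many iterations. Take $k=\lceil\log_2\nu\rceil$ and $1\le\lambda\le\nu/4$. Since $\mathcal L(0)\le4^k$, all $a_u,b_i$ have squared length at most 8 on $\{\mathcal L\le\mathcal L(0)\}$. On the convex set where all lengths are at most 4, the third derivatives of $\mathcal L$ are bounded by a power of $\nu$. The iteration bound for the cubic-regularized Newton method (Nesterov and Polyak 2006) is therefore polynomial in $\nu$.

Next we consider cold start. A new user in cluster $v$ receives the prediction $s_v'b_i$. If that user's latent vector is a fresh draw with mean $s_v^*$, the best prediction given all existing true parameters is $s_v^{*\prime}y_i$. The squared difference between the two is the excess risk.

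**Corollary 1.** In the setting of Theorem 1, fix nonrandom user clusters with $\mathrm Ex_u=s^*_{v_u}$. Suppose $\pi_{ui}\le\kappa\pi_{\tilde ui}$ for all $i$ whenever $u$ and $\tilde u$ share a cluster. With probability at least $1-2\nu^{-1}$, every $\gamma$ covered by Theorem 1 and fitted with these clusters satisfies

$$\frac1{|\pi|}\sum_{u,i}\pi_{ui}(s_{v_u}'b_i-s_{v_u}^{*\prime}y_i)^2\le3\kappa\operatorname{Err}(\gamma)+\frac{CNm\ell}{|\pi|}.$$

The symmetric statement holds for new items.

Finally, we show that neither the barrier nor the extra factors can be omitted. Let $N=M=K+1$, and let every cluster have size $n_0$. Let $x_u,y_i$ be independent and uniform on $\{\pm\sqrt\tau\}$, with $\tau\le1$ and noiseless ratings $r_{ui}=x_uy_i$. Observe pairs independently, with probability $\pi_{ui}=1$ if $v_u\ne j_i$ and $\pi_{ui}=1/(16N^3)$ otherwise. Both assumptions hold, with $K_0=\Gamma=1$.

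**Theorem 2.** In this model, let $0<\lambda\le\tau n_0/(32N^2)$. Consider either

(a) the loss (1), with any $K\ge1$; or

(b) the loss (4), with (3), $K\le1/\tau$, and $\tau n_0\ge8$.

With probability at least $1-\exp\{-n_0^2/(48N^2)\}$, there is an open set on which $\operatorname{Err}\ge\tau^2/(64N^2)$. This set contains a local minimizer, and exact or damped block updates never leave it.

For example, take $\tau=\lambda=1$ and $K$ a large multiple of $\log n$. The loss (1) then has a local minimizer with error at least of order $1/\log^2n$. On the same data, every local minimizer of (4), with the smallest $k$ allowed by (3), has error $O(\log^2n/n)$.

## 5. Discussion

Bi et al. (2017) suggested that group-driven missingness should be harmless, and asked for a theory of the estimator that is actually computed. For exposure-weighted prediction under Assumptions 1 and 2, Theorem 1 establishes both once the loss includes a barrier. Theorem 2 shows that the original loss does not have this property.

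The result has limits. We show that local minimizers are statistically accurate, not that they are global minimizers. The barrier requires a known bound on the scale of the latent vectors. The required number of factors is of order $\Gamma/\tau^2+k/\tau$, which is at least quadratic in the true rank, and we have not optimized constants or carried out numerical studies. We give no iteration bound for Algorithm 1 itself. It also remains open whether the logarithm in the number of factors is necessary.

## Appendix: Proofs

Write $\xi=K_0K\nu\ell$.

### A.1. Proof of Lemma 1

Each block Hessian is at least $2\lambda I$, so each block minimizer is a smooth function of the other blocks. A damped update has a block-triangular Jacobian whose determinant is a power of $1-\omega$. Hence the map $\Phi$ given by Steps 2 and 3 is smooth, with nonsingular Jacobian everywhere.

By strong convexity, each update decreases $\mathcal L$ by at least $\lambda$ times its squared length. The iterates remain in a compact sublevel set, and $\nabla\mathcal L$ is Lipschitz on a ball containing it. Just before a block is updated, its gradient is therefore at most a constant times the length of the update. If $\Delta$ is the total length of the updates in one sweep, it follows that

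$$\mathcal L(\gamma)-\mathcal L(\Phi\gamma)\ge c_1\Delta^2,\qquad \|\nabla\mathcal L(\gamma)\|\le c_2\Delta,\qquad\|\Phi\gamma-\gamma\|\le\Delta, \tag{8}$$

with positive constants that are fixed along the trajectory.

Absil, Mahony, and Andrews (2005, Theorem 3.2) proved that a bounded sequence converges if an analytic function decreases at each step by at least a fixed multiple of gradient norm times step length, and decreases strictly whenever the sequence moves. Both conditions follow from (8). Since $\Delta\to0$, the limit is a stationary point and a fixed point of $\Phi$.

Suppose the Hessian $\mathsf H$ at a stationary point has a negative eigenvalue. By implicit differentiation, the Jacobian $\mathsf J$ of $\Phi$ there is the same sweep applied to $\phi(z)=z'\mathsf Hz/2$. The bounds (8) hold globally for $\phi$, and $|\phi(z)|$ is at most a constant times $\|\mathsf Hz\|^2$. Thus $\phi(\mathsf Jz)\le\phi(z)-c_3|\phi(z)|$ for some $c_3>0$. Starting from $\phi(z)<0$, the norms $\|\mathsf J^tz\|$ grow geometrically, so $\mathsf J$ has spectral radius greater than one.

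For a continuously differentiable map with everywhere nonsingular Jacobian, the initial values that converge to such fixed points form a null set (Lee et al. 2019, Theorem 2). ∎

### A.2. Proof of Lemma 2

We use a union bound over small subsets of users, as in sample compression (Floyd and Warmuth 1995), and then average over random subsets at all scales.

By homogeneity, assume $\max_u\|Z_u\|\le1$, and pad each $Z_u$ with zeros to $K_0+1$ columns. The unit ball of such matrices has dimension at most $4K_0K$. It contains a $\nu^{-1}$-net $\mathcal Z$ with $\log|\mathcal Z|\le CK_0K\ell$. Since $\|(y;b)\|^2\le5$, rounding the $Z_u$ to this net changes each of the two sums in the lemma by at most $10nm/\nu\le10\nu$. We may therefore assume $Z_u\in\mathcal Z$.

*Step 1: a bound for all sketches.* A sketch $\sigma$ consists of a set $\mathcal S$ of users and matrices $Z_u\in\mathcal Z$ for $u\in\mathcal S$. Define

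$$A_i(\sigma)=\Big\{y:\min_{\|b\|\le2}\sum_{u\in\mathcal S}\pi_{ui}\|Z_u'(y;b)\|^2>10\Big\}.$$

For a fixed sketch, the indicators $I_i=1\{y_i\in A_i(\sigma)\}$ are independent, and $\mathrm Ee^{-I_i}\le\exp\{-\mathrm P_i(A_i(\sigma))/2\}$. Hence $\sum_i\mathrm P_i(A_i(\sigma))\le2\sum_iI_i+2z$ with probability at least $1-e^{-z}$.

There are at most $(n|\mathcal Z|)^j$ sketches with $|\mathcal S|=j$. Take $z=j\log(2n|\mathcal Z|)+3\ell$ and sum over $j\ge0$. With probability at least $1-2\nu^{-3}$, all sketches satisfy

$$\sum_i\mathrm P_i(A_i(\sigma))\le2\sum_i1\{y_i\in A_i(\sigma)\}+CK_0K\ell(|\mathcal S|+1). \tag{9}$$

Fix an outcome in this event, and fix $Z$.

*Step 2: a random sketch.* For $t\ge1$, form $\sigma_t$ by retaining each user independently with probability $1/t$. Fix $i$ and $\|y\|\le1$, and put $w=e_i(y;Z)/t$. We claim that, over the randomness of the sketch,

$$\mathrm P\{y\in A_i(\sigma_t)\}\le\min(1,w^2),\qquad \mathrm P\{y\in A_i(\sigma_t)\}\ge\tfrac12\ \text{ if } w\ge2100. \tag{10}$$

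Let $b^\circ$ attain $e_i(y;Z)$. Let $f_u$ and $g_u$ be the value and gradient of $b\mapsto\pi_{ui}\|Z_u'(y;b)\|^2$ at $b^\circ$. Then $0\le f_u\le5$ and $\|g_u\|^2\le4f_u$. The sum $X=\sum_{u\in\mathcal S}f_u$ has mean $w$ and variance at most $5w$.

If $y\in A_i(\sigma_t)$, then $X>10$. The sum of $f_uf_{\tilde u}$ over ordered pairs of distinct users in $\mathcal S$ is then at least $X(X-5)>50$. This sum has mean at most $w^2$, so Markov's inequality gives the first claim.

For the second claim, let $\Psi=\sum_u(1\{u\in\mathcal S\}-1/t)g_u$, so that $\mathrm E\|\Psi\|^2\le4w$. Optimality of $b^\circ$ gives $(\sum_ug_u)'(b-b^\circ)\ge0$ for $\|b\|\le2$. By convexity, all such $b$ satisfy

$$\sum_{u\in\mathcal S}\pi_{ui}\|Z_u'(y;b)\|^2\ge X+\sum_{u\in\mathcal S}g_u'(b-b^\circ)\ge X-4\|\Psi\|.$$

Chebyshev's inequality gives $\mathrm P(X<w/2)\le20/w$ and $\mathrm P(4\|\Psi\|>w/4)\le1024/w$. If $w\ge2100$, then $X-4\|\Psi\|\ge w/4>10$ with probability at least $1/2$. This proves (10).

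*Step 3: integration over scales.* Average (9) over $\sigma_t$ and apply (10):

$$\frac12\sum_i\mathrm P_i\{y:e_i(y;Z)\ge2100t\}\le2\sum_i\min\Big\{1,\frac{e_i(y_i;Z)^2}{t^2}\Big\}+CK_0K\ell\Big(\frac nt+1\Big).$$

Integrate over $1\le t\le n$. Since $e_i\le5n$, the $i$th probability on the left integrates to at least $\int e_i\,d\mathrm P_i/2100-1$. The $i$th minimum on the right integrates to at most $2e_i(y_i;Z)$. The last term contributes at most $CK_0Kn\ell^2$. This proves the inequality, and the argument is symmetric in users and items. ∎

### A.3. Proof of Theorem 1

Take $C_0\ge56$, so that $\nu\ge K\ge56/\tau^2$. Let $\gamma$ satisfy (5), and write

$$R_{ui}=r_{ui}-\theta_{ui},\qquad D_{ui}=\theta^*_{ui}-\theta_{ui},\qquad \mathcal D=\sum_{u,i}\pi_{ui}D_{ui}^2.$$

On $\Omega$ we have $R_{ui}=D_{ui}+h_{ui}+\varepsilon_{ui}$, where $\varepsilon_{ui}$ is the conditionally centered rating.

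**Step 1: the fitted vectors are bounded.** Let $z_u=\|a_u\|^2$ and $\mu_u=\rho'(z_u)$. Let $g_u$ and $\tilde g_v$ be half the gradients of $\mathcal L$ in $p_u$ and $s_v$. Differentiation gives

$$\sum_{i:(u,i)\in\Omega}R_{ui}b_i=\mu_ua_u+w_u,\qquad w_u=\lambda p_u-g_u, \tag{11}$$

and

$$\tilde g_v-\sum_{u\in V_v}g_u=\lambda\Big\{(|V_v|+1)s_v-\sum_{u\in V_v}a_u\Big\}.$$

By (5) and the Cauchy–Schwarz inequality,

$$\Big\|s_v-\frac1{|V_v|+1}\sum_{u\in V_v}a_u\Big\|\le\frac1{2\sqrt{|V_v|+1}}. \tag{12}$$

Choose a user with the largest $z_u$, and call this value $z$. By (12), $a_u'p_u=z-a_u's_{v_u}\ge-\sqrt z/2$. Multiply (11) by $a_u'$. Using $R_{ui}\theta_{ui}\le r_{ui}^2/4\le1/4$ and $\|g_u\|\le\lambda/2$, we get

$$k(z/2)^k\le d/4+\lambda\sqrt z .$$

If $z>4$, the left side exceeds $2^k\sqrt z/2$, while by (3) the right side is at most $3\cdot2^k\sqrt z/8$. Hence $\|a_u\|\le2$ for every user. Then (12) gives $\|p_u\|\le9/2$, and so $\|w_u\|\le5\lambda$. The same bounds hold for items.

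**Step 2: local linear maps.** Work on the event where both versions of Lemma 2 hold. Given $Z$, let $\bar b_i(y)$ be the least-norm minimizer defining $e_i(y;Z)$. With $\mathrm E_i$ denoting integration in $y$ under $\mathrm P_i$, set

$$H_i=\mathrm E_i\{\bar b_i(y)y'\}\,(\mathrm E_i\,yy')^{-1}\in\mathbb R^{K\times K_0}.$$

Then $H_iy$ is the $L_2(\mathrm P_i)$ projection of $\bar b_i(y)$ onto linear functions of $y$. Likewise, $Z_u'(y;H_iy)$ is the projection of $Z_u'(y;\bar b_i(y))$. Projection does not increase the norm, and $\mathrm E_iyy'\succeq\tau I$. Therefore $\|H_i\|^2\le4/\tau$, and by Lemma 2,

$$\sum_{u,i}\pi_{ui}\|Z_u'(I;H_i)\|^2\le\frac C\tau\Big\{\sum_ie_i(y_i;Z)+\xi\ell\max_u\|Z_u\|^2\Big\}. \tag{13}$$

First take $Z_u=(x_u;-a_u)$. Since $b_i$ is feasible, $\sum_ie_i(y_i;Z)\le\mathcal D$. We obtain matrices $H_i$ for which $\alpha_{ui}=x_u-H_i'a_u$ satisfies

$$\sum_{u,i}\pi_{ui}\|\alpha_{ui}\|^2\le C\tau^{-1}(\mathcal D+\xi\ell).$$

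Next interchange users and items, and take

$$Z_i=\begin{pmatrix}y_i&I\\-b_i&-H_i\end{pmatrix}.$$

This choice is allowed because Lemma 2 is uniform in $Z$. We have $\|Z_i\|^2\le10/\tau$ and $\|Z_i'(x_u;a_u)\|^2=D_{ui}^2+\|\alpha_{ui}\|^2$. The construction now yields matrices $G_u\in\mathbb R^{K\times K_0}$ with $\|G_u\|^2\le4/\tau$. Define

$$\beta_{ui}=y_i-G_u'b_i,\qquad \Xi_{ui}=I-G_u'H_i,\qquad \mathcal M_{ui}=\|\alpha_{ui}\|^2+\|\beta_{ui}\|^2+\|\Xi_{ui}\|^2 .$$

Since $\|Z_i'(I;G_u)\|^2=\|\beta_{ui}\|^2+\|\Xi_{ui}\|^2$, the two applications of (13) give

$$\sum_{u,i}\pi_{ui}\mathcal M_{ui}\le C\tau^{-2}(\mathcal D+\xi\ell). \tag{14}$$

**Step 3: the second-order condition.** Hold $S,T$ fixed and move $p_u,q_i$ in directions $\dot a_u,\dot b_i$. Expanding (4) to second order and using (5), we obtain

$$2\sum_\Omega R_{ui}\dot a_u'\dot b_i\le\sum_\Omega(\dot a_u'b_i+a_u'\dot b_i)^2+\sum_u\Lambda_u+\sum_i\tilde\Lambda_i. \tag{15}$$

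Here $\Lambda_u=(\mu_u+2\lambda)\|\dot a_u\|^2+2\rho''(z_u)(a_u'\dot a_u)^2$, and $\tilde\Lambda_i$ is its analog for items.

Let $W$ be a $K\times K_0$ matrix of independent standard normal variables, and choose

$$\dot a_u=Wx_u-G_uW'a_u,\qquad \dot b_i=Wy_i-H_iW'b_i .$$

We average (15) over $W$ alone. For matrices $A$ of the appropriate sizes,

$$\mathrm EW'W=KI,\qquad \mathrm EW'AW'=A',\qquad \mathrm EWAW'=\operatorname{tr}(A)I.$$

The first-order change in the fit is $\dot a_u'b_i+a_u'\dot b_i=b_i'W\alpha_{ui}+a_u'W\beta_{ui}$. Thus

$$\mathrm E(\dot a_u'b_i+a_u'\dot b_i)^2=\|b_i\alpha_{ui}'+a_u\beta_{ui}'\|^2\le8\mathcal M_{ui}. \tag{16}$$

For the second-order change, substitute $x_u=\alpha_{ui}+H_i'a_u$ and $y_i=\beta_{ui}+G_u'b_i$ in the two cross terms:

$$\begin{aligned}\mathrm E\,\dot a_u'\dot b_i&=K\theta^*_{ui}-b_i'H_ix_u-a_u'G_uy_i+\operatorname{tr}(G_u'H_i)\theta_{ui}\\&=KD_{ui}+F_{ui}+c_u'b_i+a_u'\tilde c_i ,\end{aligned} \tag{17}$$

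where

$$F_{ui}=-b_i'H_i\alpha_{ui}-a_u'G_u\beta_{ui}-\theta_{ui}\operatorname{tr}\Xi_{ui},$$

$$c_u=\tfrac12(K+K_0)a_u-G_uG_u'a_u,\qquad \tilde c_i=\tfrac12(K+K_0)b_i-H_iH_i'b_i .$$

The norm bounds and $K_0\le1/\tau$ give $\|c_u\|\le3K$ and

$$F_{ui}^2\le48\mathcal M_{ui}/\tau\le K\mathcal M_{ui}. \tag{18}$$

Because $c_u$ does not depend on $i$, the first-order relation (11) gives

$$2\sum_{i:(u,i)\in\Omega}R_{ui}c_u'b_i=2c_u'(\mu_ua_u+w_u)\ge\mu_u(Kz_u-32/\tau)-30\lambda K .$$

For the penalty terms,

$$\mathrm E\|\dot a_u\|^2=K\|x_u\|^2-2a_u'G_ux_u+\|G_u\|^2z_u\le K+24/\tau\le2K,$$

$$\mathrm E(a_u'\dot a_u)^2=z_u\|x_u-G_u'a_u\|^2\le25z_u/\tau .$$

Now use $z\rho''(z)=(k-1)\rho'(z)$ and $K\ge56k/\tau$:

$$\begin{aligned}\mathrm E\Lambda_u-2\sum_{i:(u,i)\in\Omega}R_{ui}c_u'b_i&\le\mu_u\{K+(50k+6)/\tau-Kz_u\}+34\lambda K\\&\le K\mu_u(2-z_u)+34\lambda K\\&\le K(1+34\lambda).\end{aligned}$$

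The last line holds because $\mu_u(2-z_u)=kt^{k-1}(1-t)\le1$ for $t=z_u/2\ge0$. The same bound holds for items.

Put $Y_{ui}=D_{ui}+F_{ui}/K$. Combining these bounds with (15)–(17) and dividing by $K$ yields

$$2\sum_\Omega R_{ui}Y_{ui}\le\frac8K\sum_\Omega\mathcal M_{ui}+(1+34\lambda)\nu .$$

Entrywise, $2DY=D^2+Y^2-F^2/K^2$ and $2hY\ge-Y^2/2-2h^2$. By (18),

$$\sum_\Omega D_{ui}^2+\sum_\Omega\Big(\tfrac12Y_{ui}^2+2\varepsilon_{ui}Y_{ui}\Big)\le\frac9K\sum_\Omega\mathcal M_{ui}+2\sum_\Omega h_{ui}^2+(1+34\lambda)\nu. \tag{19}$$

**Step 4: sampling and noise.** Condition on $\mathcal F_0$. Regard $D,Y,\mathcal M$ as functions of free parameters $(a_u,b_i,G_u,H_i)$, subject only to $\|a_u\|,\|b_i\|\le2$ and $\|G_u\|^2,\|H_i\|^2\le4/\tau$. Then $D_{ui}^2\le25$ and $\mathcal M_{ui}\le75/\tau^2$. We claim that, with probability at least $1-3\nu^{-3}$, all such parameters satisfy

$$\begin{aligned}\sum_\Omega\mathcal M_{ui}&\le2\sum_{u,i}\pi_{ui}\mathcal M_{ui}+C\tau^{-2}\xi,\\ \mathcal D&\le2\Gamma\sum_\Omega D_{ui}^2+C\Gamma\xi,\\ \sum_\Omega\Big(\tfrac12Y_{ui}^2+2\varepsilon_{ui}Y_{ui}\Big)&\ge-C\xi .\end{aligned} \tag{20}$$

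Fix the parameters. Let $\delta$ indicate that the currently visited pair is observed, and let $f\in[0,1]$ be determined by the past. Each of

$$\exp(\delta f-2\pi_{ui}f),\qquad \exp\Big(\frac{\pi_{ui}f}{2\Gamma}-\delta f\Big),\qquad \exp\Big\{-\delta\Big(\frac{\varepsilon_{ui}Y_{ui}}2+\frac{Y_{ui}^2}8\Big)\Big\}$$

has conditional mean at most one. For the first two, this follows from Assumption 2, $e^f-1\le2f$, and $1-e^{-f}\ge f/2$. For the third, it is Hoeffding's lemma.

Use $f=\tau^2\mathcal M_{ui}/75$ in the first expression and $f=D_{ui}^2/25$ in the second. The products over successive pairs are nonnegative supermartingales, so each final product exceeds $e^z$ with probability at most $e^{-z}$.

The parameter set has dimension at most $2K_0K\nu$. Since $1/\tau\le K\le\nu$, its diameter and the Lipschitz constants of all sums in (20) are at most $\nu^C$. There is therefore a net of logarithmic size at most $C\xi$ that approximates each sum to within one. A union bound with $z=C\xi$ proves (20).

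**Step 5: conclusion.** The events used have joint probability at least $1-7\nu^{-3}\ge1-\nu^{-1}$. They do not depend on the clustering, $k$, $\lambda$, or $\gamma$. Substituting (14) and (20) into (19) gives

$$\mathcal D\le\frac{C_1\Gamma}{K\tau^2}(\mathcal D+\xi\ell)+C_1\Gamma\Big(\xi+\lambda\nu+\sum_\Omega h_{ui}^2\Big)$$

for an absolute constant $C_1$. Take $C_0\ge2C_1$ and absorb the term in $\mathcal D$ on the left. Since $\xi\ell/K=K_0\nu\ell^2$, dividing by $|\pi|$ gives (6). ∎

### A.4. Proof of Corollary 1

Let $\bar a_v$, $\bar x_v$, and $\bar D_{vi}$ be the sums of $a_u$, $x_u$, and $D_{ui}$ over $V_v$, each divided by $|V_v|+1$. Then

$$s_v'b_i-s_v^{*\prime}y_i=(s_v-\bar a_v)'b_i-\bar D_{vi}+(\bar x_v-s_v^*)'y_i .$$

By (12), the square of the first term is at most $1/|V_v|$. Independence gives $\mathrm E\|\sum_{u\in V_v}(x_u-s_v^*)\|\le|V_v|^{1/2}$. The bounded-differences inequality then bounds the square of the third term by $C\ell/|V_v|$ for all $v$, with probability at least $1-\nu^{-1}$.

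For the second term, Jensen's inequality and the comparability of the weights give

$$\sum_{u\in V_v}\pi_{ui}\bar D_{vi}^2\le\kappa\sum_{u\in V_v}\pi_{ui}D_{ui}^2 .$$

Sum over $v$ and $i$, and use $\sum_{u\in V_v}\sum_i\pi_{ui}\le m|V_v|$. ∎

### A.5. Proof of Theorem 2

Let $\mathcal L_*$ be the loss under consideration. Define

$$\bar a_v=\frac1{\tau n_0}\sum_{u:v_u=v}x_ua_u,\qquad \bar b_j=\frac1{\tau n_0}\sum_{i:j_i=j}y_ib_i,\qquad B_{vj}=1-\bar a_v'\bar b_j .$$

By the Cauchy–Schwarz inequality, the sum of $(\theta^*_{ui}-\theta_{ui})^2$ over block $(v,j)$ is at least $\tau^2n_0^2B_{vj}^2$. Let

$$\mathcal O=\{\mathcal L_*<\tau^2n_0^2/4\},\qquad \mathcal B=\mathcal O\cap\{\min_vB_{vv}>1/2\}.$$

*The set $\mathcal B$ is nonempty.* Choose $c_1,\dots,c_N\in\mathbb R^K$ with Gram matrix $NI-\mathbf 1\mathbf 1'$. Set $S=T=0$, $p_u=x_uc_{v_u}$, and $q_i=-y_ic_{j_i}$. Then $B=NI$, and every $a_u,b_i$ has squared length $\tau K$. Residuals vanish off the diagonal blocks and have square $N^2\tau^2$ on them.

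The expected number of observations in the diagonal blocks is $n_0^2/(16N^2)$. By Chernoff's inequality, the number is at most twice this with the stated probability. The residual sum of squares is then at most $\tau^2n_0^2/8$. The ridge penalty is $2\lambda\tau n_0NK<\tau^2n_0^2/16$. In case (b), $2^k\ge d\ge Kn_0\ge\nu/4$, so the barrier is at most $\nu2^{-k}\le4\le\tau^2n_0^2/16$. Hence this point lies in $\mathcal B$.

*The set $\mathcal B$ is closed in $\mathcal O$.* Take a point of $\mathcal O$ with $\min_vB_{vv}\ge1/2$. The off-diagonal blocks are fully observed, so the off-diagonal part of $B$ has norm less than $1/2$. The matrix $B-\mathbf 1\mathbf 1'$ has rank at most $K<N$ and is singular. Hence the symmetric matrix $A=\operatorname{diag}(B_{vv})-\mathbf 1\mathbf 1'$ has an eigenvalue in $(-1/2,1/2)$.

By interlacing, all eigenvalues of $A$ except the smallest are at least $1/2$. Therefore $A\succ-I/2$. Testing with the coordinate vectors and with $\mathbf 1$ gives

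$$\min_vB_{vv}>1/2,\qquad \frac1N\sum_vB_{vv}>N-\frac12>K. \tag{21}$$

The first inequality shows that $\mathcal B$ is both open and closed in $\mathcal O$.

*Conclusion.* Since $\mathcal L_*$ is coercive, it attains its minimum over $\mathcal B$, and this point is a local minimizer. By block convexity, the segment traversed by a block update from $\mathcal B$ stays in $\mathcal O$, and hence in $\mathcal B$. Finally, (21) gives $\sum_vB_{vv}^2\ge NK^2$. Since $|\pi|\le N^2n_0^2$, every point of $\mathcal B$ satisfies

$$\operatorname{Err}\ge\frac{\tau^2n_0^2NK^2}{16N^3\cdot N^2n_0^2}\ge\frac{\tau^2}{64N^2}.\qquad∎$$
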